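# A SHORT PROOF OF THE CONVERGENCE RATES OF THE PRIMAL-DUAL STEEPEST DESCENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Rockafellar proved two linear rates for their primal-dual steepest descent algorithm, which solves fully quadratic problems of extended linear-quadratic programming by exact searches along line segments. This paper derives both rates from one inequality. Subtracting a suitable linear function from the objective turns each search segment into an unconstrained steepest descent path, along which the decrease can be estimated by comparing slopes.

With $\gamma$ the coupling constant of the problem, the primal and dual errors in objective value are shown to shrink by at least the factor $(\gamma^2/(1+\gamma^2))^2$ in every iteration. This improves the original asymptotic factor and needs no critical face condition. Under that condition, the same inequality gives the original factor $(\gamma^2/(2+\gamma^2))^2$ for each sequence that reaches its critical face near the solution. The first factor is best possible for a single line search.

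**Key words.** Extended linear-quadratic programming, primal-dual methods, gradient projection, steepest descent, linear convergence.

**AMS(MOS) subject classifications.** 65K05, 65K10, 90C20

## 1. Introduction.

Extended linear-quadratic programming was developed by Rockafellar and Wets as a model for large problems in dynamic and stochastic optimization; see [2], [3]. For the fully quadratic case, Zhu and Rockafellar [1] introduced a method that searches along projected gradients in the primal and dual problems, each side offering restart points to the other. Their main rate theorem [1, Theorem 4.2] assumes a "critical face condition." It gives an asymptotic factor $c_1$, and a smaller factor $c_2$ that applies once a critical face is reached. The proof determines the quadratic structure of the objectives near the solution and changes coordinates. It then bounds the projected gradient from both sides and treats several cases, one of them by Kantorovich's inequality.

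Zhu [4] later proved linear convergence without the critical face condition. (I have not had the full text of [4] and make no comparison with its constants.) The search step is also a generalized conditional gradient step, a subject treated by Bach [5], Nesterov [6], Peña [7], and recently Chen and Xu [8]. Short duality gap arguments of the kind used in [7] and [9] give global factors good enough for $c_1$, but they do not reach $c_2$. The shortest route to the whole theorem that I know from this literature therefore has two unrelated parts: such an argument for $c_1$, and the local quadratic analysis of [1] for $c_2$.

Here both rates come from a single inequality, (3.4) below, taken at the two ends of the range of its parameter. No local quadratic model, Hessian, or formula for the optimal step length is involved. The resulting global factor is the square of the factor $\gamma^2/(1+\gamma^2)$ given by the argument of [9].

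The key step is a reduction to an unconstrained gradient step. The sharp estimate for such a step is due to Taylor, Hendrickx and Glineur [10], following de Klerk, Glineur and Taylor [11]. Their proofs combine interpolation inequalities with weights found by semidefinite programming; see also [12]. Section 3 gives a direct proof, based on the known principle that a comparison of slopes yields a comparison of values [13]. Uschmajew and Vandereycken [14] reduce other methods to the same estimate by changing the metric at each step, whereas I change the objective by a linear term. I have not seen this reduction, or this proof of the unconstrained estimate, elsewhere.

The problems are defined by the Lagrangian

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru. \tag{1.1}$$

Throughout, $P$ and $Q$ are symmetric and positive definite, and $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ are nonempty polyhedral convex sets. One seeks to

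$$(\mathcal P)\qquad\text{minimize } f(u):=\max_{v\in V}L(u,v)\ \text{ over } u\in U,$$

$$(\mathcal Q)\qquad\text{maximize } g(v):=\min_{u\in U}L(u,v)\ \text{ over } v\in V.$$

Let $F(u)\in V$ and $G(v)\in U$ be the unique points attaining the inner maximum and minimum. These mappings, like $f$ and $g$, are defined on the whole space. Write $\|u\|_P=(u\cdot Pu)^{1/2}$, $\|v\|_Q=(v\cdot Qv)^{1/2}$ and $\gamma=\|Q^{-1/2}RP^{-1/2}\|$, so that

$$|v\cdot Ru|\le\gamma\|u\|_P\|v\|_Q,\qquad \|P^{-1}R^Tv\|_P\le\gamma\|v\|_Q. \tag{1.2}$$

The following facts are standard cases of the minimax theorem and of the rule for differentiating a maximum [2], [3]. The problems have unique solutions $\bar u$ and $\bar v$, which satisfy $f(\bar u)=g(\bar v)$, $F(\bar u)=\bar v$ and $G(\bar v)=\bar u$. The function $f$ is strongly convex and continuously differentiable, with

$$\nabla f(u)=p+Pu-R^TF(u). \tag{1.3}$$

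Its gradient for the $P$-inner product is $\nabla_Pf=P^{-1}\nabla f$.

Replacing $L$ by $-L$ and exchanging the variables turns $(\mathcal Q)$ into a problem of type $(\mathcal P)$ with the same $\gamma$. The algorithm respects this symmetry, so only primal assertions need proof.

The *critical faces* are

$$U_0=\operatorname*{argmin}_{u\in U}\nabla f(\bar u)\cdot u,\qquad V_0=\operatorname*{argmax}_{v\in V}\nabla g(\bar v)\cdot v.$$

They contain $\bar u$ and $\bar v$. The *critical face condition* requires $\bar u\in\operatorname{ri}U_0$ and $\bar v\in\operatorname{ri}V_0$, where ri stands for relative interior.

**DEFINITION 1.1.** (*Identification regions.*) A convex neighborhood $U^*\times V^*$ of $(\bar u,\bar v)$ is an *identification region* if, for all $u\in U^*\cap U$ and $v\in V^*\cap V$,

$$G(v),\ G(F(u))\in\operatorname{ri}U_0\qquad\text{and}\qquad F(u),\ F(G(v))\in\operatorname{ri}V_0.$$

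This is property (d) of the "ultimate quadratic regions" in [1, Definition 3.7]. Every such region is therefore an identification region. Their other three properties will not be needed.

## 2. Formulation of the Algorithm.

The following is Algorithm 1 of [1] with optimality threshold $0$. The record of which evaluations can be reused is omitted.

**Algorithm 1.** (*Primal-dual steepest descent.*)

*Step 0 (initialization).* Choose $\hat u_0^0\in U$ and $\hat v_0^0\in V$, and put $\nu=0$.

*Step 1 (interactive restarts).* If $f(G(\hat v_0^\nu))<f(\hat u_0^\nu)$, put $u_0^\nu=G(\hat v_0^\nu)$ (a primal restart); otherwise put $u_0^\nu=\hat u_0^\nu$. If $g(F(\hat u_0^\nu))>g(\hat v_0^\nu)$, put $v_0^\nu=F(\hat u_0^\nu)$ (a dual restart); otherwise put $v_0^\nu=\hat v_0^\nu$.

*Step 2 (evaluation).* Put $v_1^\nu=F(u_0^\nu)$, $u_2^\nu=G(v_1^\nu)$, $u_1^\nu=G(v_0^\nu)$ and $v_2^\nu=F(u_1^\nu)$.

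*Step 3 (optimality test).* Let $\hat u$ be the better of $u_0^\nu,u_1^\nu$ for $f$, and $\hat v$ the better of $v_0^\nu,v_1^\nu$ for $g$. Stop if $f(\hat u)=g(\hat v)$.

*Step 4 (line segment search).* Let $\hat u_0^{\nu+1}$ minimize $f$ on $[u_0^\nu,u_2^\nu]$, and let $\hat v_0^{\nu+1}$ maximize $g$ on $[v_0^\nu,v_2^\nu]$. Increase $\nu$ by 1 and go to Step 1.

The algorithm can stop only with $(\hat u,\hat v)=(\bar u,\bar v)$. It does stop if $u_0^\nu=\bar u$ or $v_0^\nu=\bar v$, because then $v_1^\nu=\bar v$ or $u_1^\nu=\bar u$, respectively. Since a restart can only improve the objective,

$$f(u_0^{\nu+1})\le\min\{f(u)\mid u\in[u_0^\nu,u_2^\nu]\}. \tag{2.1}$$

It is therefore enough to find one good point on each segment.

## 3. Progress Along a Search Segment.

The first proposition is the classical contraction estimate for a gradient step (cf. [15, Section 2.1]), verified directly for $f$.

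**PROPOSITION 3.1.** (Contraction of distances.) *If $2/(2+\gamma^2)\le t\le1$, the mapping $I-t\nabla_Pf$ is Lipschitz continuous in $\|\cdot\|_P$ with constant $t(1+\gamma^2)-1$.*

*Proof.* Let $x=u'-u$ and $y=F(u')-F(u)$. The optimality conditions for $F(u)$ and $F(u')$ give

$$(q-QF(u)-Ru)\cdot y\le0\le(q-QF(u')-Ru')\cdot y.$$

Subtracting and using (1.2), we get

$$\|y\|_Q^2\le-y\cdot Rx,\qquad\text{hence}\qquad\|y\|_Q\le\gamma\|x\|_P. \tag{3.1}$$

By (1.3), the images of $u'$ and $u$ differ by $(1-t)x+tP^{-1}R^Ty$. Expand the square and apply (1.2) and (3.1), noting that $t\gamma^2\ge2(1-t)\ge0$:

$$\begin{aligned}\|(1-t)x+tP^{-1}R^Ty\|_P^2&\le(1-t)^2\|x\|_P^2+t\big[t\gamma^2-2(1-t)\big]\|y\|_Q^2\\&\le\big[t\gamma^2-(1-t)\big]^2\|x\|_P^2.\qquad\square\end{aligned}$$

**PROPOSITION 3.2.** (Contraction of values.) *Let $\psi$ be strongly convex and continuously differentiable on a Euclidean space, and let $t>0$. If $T=I-t\nabla\psi$ is Lipschitz continuous with constant $\alpha$, then for every $u$,*

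$$\psi(Tu)\le\alpha^2\psi(u)+(1-\alpha^2)\min\psi. \tag{3.2}$$

*Proof.* We may assume $\min\psi=0$. For every $x$,

$$t\|\nabla\psi(Tx)\|=\|Tx-T(Tx)\|\le\alpha\|x-Tx\|=\alpha t\|\nabla\psi(x)\|. \tag{3.3}$$

Fix $c>\alpha^2$, and let $x$ maximize $\psi\circ T-c\psi$ on the compact set $\{\psi\le\psi(u)\}$. Put $a=\|\nabla\psi(x)\|$ and $x_s=x-s\nabla\psi(x)$. Since $\|Tx_s-Tx\|\le\alpha sa$ and $\|\nabla\psi(Tx)\|\le\alpha a$, we have as $s\downarrow0$ that

$$\psi(x_s)=\psi(x)-sa^2+o(s),\qquad\psi(Tx_s)\ge\psi(Tx)-\alpha^2sa^2+o(s).$$

If $a>0$, then for small $s>0$ the point $x_s$ lies in the set and gives a larger value than $x$. Hence $a=0$, so $Tx=x$ and $\psi(x)=0$, and the maximum is $0$. Thus $\psi(Tu)\le c\psi(u)$. Let $c\downarrow\alpha^2$. $\square$

The next proposition removes the constraint $u\in U$ by means of its multiplier.

**PROPOSITION 3.3.** (Basic inequality.) *Let $u\in U$, $u_2=G(F(u))$ and $w=\nabla_uL(u_2,F(u))$. If*

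$$\frac{\gamma^2}{2+\gamma^2}\le\alpha\le\frac{\gamma^2}{1+\gamma^2}\qquad\text{and}\qquad t=\frac{1+\alpha}{1+\gamma^2},$$

*then $u_t:=u+t(u_2-u)$ belongs to $[u,u_2]$, and*

$$f(u_t)-f(\bar u)\le\alpha^2\big[f(u)-f(\bar u)\big]+(1-t-\alpha^2)\,w\cdot(u-\bar u). \tag{3.4}$$

*Proof.* The bounds on $\alpha$ give $2/(2+\gamma^2)\le t\le1$. Define, on all of $\mathbb R^n$,

$$\psi(x)=f(x)-f(\bar u)-w\cdot(x-\bar u),\qquad T=I-t\nabla_P\psi.$$

By (1.3) we have $w=\nabla f(u)+P(u_2-u)$. Therefore $-\nabla_P\psi(u)=u_2-u$, which means $Tu=u_t$.

The mapping $T$ differs from $I-t\nabla_Pf$ by a constant, so Proposition 3.1 gives it the Lipschitz constant $\alpha<1$. Apply Proposition 3.2 in the $P$-inner product. Since $\min\psi\le\psi(\bar u)=0$, we obtain $\psi(u_t)\le\alpha^2\psi(u)$. Written out, this is (3.4) with the extra term $t\,w\cdot(u_2-\bar u)$ on the right. That term is nonpositive, because $u_2$ minimizes $L(\cdot,F(u))$ over $U$ and hence minimizes $x\mapsto w\cdot x$ over $U$. $\square$

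The last term in (3.4) can be made to vanish through either of its two factors. This accounts for the two rates,

$$c_0:=\Big(\frac{\gamma^2}{1+\gamma^2}\Big)^2,\qquad c_2:=\Big(\frac{\gamma^2}{2+\gamma^2}\Big)^2=\Big(1-\frac1{1+\gamma^2/2}\Big)^2.$$

**COROLLARY 3.4.** (The two factors.) *For $u\in U$ and $u_2=G(F(u))$, the inequality*

$$\min_{[u,u_2]}f-f(\bar u)\le c\,\big[f(u)-f(\bar u)\big]$$

*holds* (a) *always with $c=c_0$, and* (b) *with $c=c_2$ if $u\in U_0$ and $u_2\in\operatorname{ri}U_0$.*

*Proof.* (a) Take $\alpha=\gamma^2/(1+\gamma^2)$. Then $t=(1+\alpha)(1-\alpha)$, so $1-t-\alpha^2=0$.

(b) The linear function $x\mapsto w\cdot x$ attains its minimum over $U_0$ at the relative interior point $u_2$, so it is constant on $U_0$. Hence $w\cdot(u-\bar u)=0$. Take $\alpha=\gamma^2/(2+\gamma^2)$. $\square$

## 4. Rate of Convergence.

The rate theorem of [1] takes its region as given. To show that the corresponding hypothesis below is eventually met, I include a proof of a familiar identification property (cf. [16] and [1, Proposition 1.8]). It is not used in deriving either rate.

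**PROPOSITION 4.1.** (Existence of identification regions.) *Under the critical face condition, an identification region exists.*

*Proof.* By (3.1) and symmetry, $F$ and $G$ are continuous. The point $G(v)$ minimizes $x\mapsto w(v)\cdot x$ over $U$, where $w(v)=\nabla_uL(G(v),v)$ tends to $\bar w=\nabla f(\bar u)$ as $v\to\bar v$.

Represent $U-\bar u$ as the convex hull of finitely many points plus the cone generated by finitely many directions [17, Theorem 19.1]. Each of these generators $z$ has $\bar w\cdot z\ge0$. For $v$ near $\bar v$, those with $\bar w\cdot z>0$ also have $w(v)\cdot z>0$. Such a generator cannot have a positive coefficient in a representation of $G(v)-\bar u$: since $0\in U-\bar u$, deleting its term would give a point of $U-\bar u$ with a smaller value.

Thus $\bar w\cdot(G(v)-\bar u)=0$, that is, $G(v)\in U_0$. As $G(v)\to\bar u\in\operatorname{ri}U_0$, we have $G(v)\in\operatorname{ri}U_0$ for $v$ near $\bar v$. Symmetrically, $F(u)\in\operatorname{ri}V_0$ for $u$ near $\bar u$. By continuity, a product of sufficiently small balls satisfies Definition 1.1. $\square$

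**THEOREM 4.2.** (Rate of convergence.) *Suppose Algorithm 1 does not stop at $(\bar u,\bar v)$ after finitely many iterations, and put*

$$r_p^\nu=\frac{f(u_0^{\nu+1})-f(\bar u)}{f(u_0^\nu)-f(\bar u)},\qquad r_d^\nu=\frac{g(v_0^{\nu+1})-g(\bar v)}{g(v_0^\nu)-g(\bar v)}.$$

(a) *For every $\nu\ge0$, with or without the critical face condition, $r_p^\nu\le c_0$ and $r_d^\nu\le c_0$. In particular, the upper limits of both ratios are less than*

$$c_1:=1-\frac1{(1+\gamma^2)\big[2+5(1+\gamma^2)+4(1+\gamma^2)^3\big]}.$$

*Moreover, $u_0^\nu,u_2^\nu\to\bar u$ and $v_0^\nu,v_2^\nu\to\bar v$.*

(b) *Assume the critical face condition. Let $U^*\times V^*$ be any identification region, and let $\bar\nu$ be any index such that $u_0^\nu,u_2^\nu\in U^*$ and $v_0^\nu,v_2^\nu\in V^*$ for all $\nu\ge\bar\nu$. (Such a region and index exist.)*

- *If $u_0^{\nu'}\in U_0$ for some $\nu'\ge\bar\nu$, then $r_p^\nu\le c_2$ for all $\nu\ge\nu'$.*
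- *If $v_0^{\nu''}\in V_0$ for some $\nu''\ge\bar\nu$, then $r_d^\nu\le c_2$ for all $\nu\ge\nu''$.*

(c) *In the setting of* (b), *a primal restart in iteration $\nu$ gives $u_0^\nu\in U_0$ whenever $\hat v_0^\nu\in V^*$, and a dual restart gives $v_0^\nu\in V_0$ whenever $\hat u_0^\nu\in U^*$. Both provisos hold for all $\nu>\bar\nu$.*

*Proof.* (a) The denominators are nonzero, since otherwise the algorithm would stop. Corollary 3.4(a) and (2.1) give $r_p^\nu\le c_0$, and $c_0\le1-1/(1+\gamma^2)<c_1$. Strong convexity then gives $u_0^\nu\to\bar u$, and continuity gives $u_2^\nu=G(F(u_0^\nu))\to\bar u$. Together with Proposition 4.1 and symmetry, this also proves the existence claim in (b).

(c) A primal restart puts $u_0^\nu=G(\hat v_0^\nu)$, which lies in $U_0$ when $\hat v_0^\nu\in V^*$. For $\nu>\bar\nu$ we have $\hat v_0^\nu\in[v_0^{\nu-1},v_2^{\nu-1}]\subset V^*$.

(b) Suppose $\nu\ge\bar\nu$ and $u_0^\nu\in U_0$. Definition 1.1 gives $u_2^\nu\in\operatorname{ri}U_0$, so $r_p^\nu\le c_2$ by Corollary 3.4(b) and (2.1). The next point $u_0^{\nu+1}$ either lies on $[u_0^\nu,u_2^\nu]\subset U_0$ or comes from a restart, in which case it lies in $U_0$ by (c). Induction completes the proof. $\square$

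Part (a) strengthens inequality (4.19) of [1]. Part (b) gives (4.20) and (4.21) of [1] with the same constant and for a wider class of regions.

**REMARK.** Part (c) makes precise the parenthetical comments on restarts in [1, Theorem 4.2]. The proviso can matter only when both restarts occur in iteration $\bar\nu$ itself, since $\hat v_0^{\bar\nu}$ may then be far from $\bar v$. For instance, take $L=u+\frac12u^2-\frac12v^2-uv$ on $[0,\infty)\times\mathbb R$ and start at $(2\eta,1+\eta)$ with $\eta>0$ small. The restarts give $(u_0^0,v_0^0)=(\eta,-2\eta)$, close to the solution $(0,0)$, yet $u_0^0\notin U_0=\{0\}$. This run stops one iteration later, but it shows that closeness after a restart does not by itself put the point in the face.

The same estimate covers the general Algorithm 0 of [1] and its conjugate gradient version.

**COROLLARY 4.3.** (Methods with cycles.) *Let $\{u_0^\nu\}\subset U$ have nonincreasing values $f(u_0^\nu)$. Suppose that* (2.1), *with $u_2^\nu=G(F(u_0^\nu))$, holds for at least one of any $k$ consecutive indices. Then, for all $\nu$,*

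$$f(u_0^{\nu+k})-f(\bar u)\le c_0\big[f(u_0^\nu)-f(\bar u)\big].$$

*The analogous statement holds for $g$.*

*Proof.* Apply Corollary 3.4(a) at that index, and monotonicity at the others. $\square$

Algorithm 0 of [1] with cycle size $k$ meets these hypotheses. Its steps never worsen the objective, and it searches $[u_0^\nu,u_2^\nu]$ whenever a counter, which is either increased by 1 or reset to 0, is divisible by $k$. The convergence of its iterates and [1, Corollary 4.3] therefore follow without the critical face condition. The separate finite termination result [1, Theorem 4.5] is not treated here.

## 5. Sharpness of the Line Search Estimate.

The constant $c_0$ in Corollary 3.4(a) cannot be reduced, even near the solution and under the critical face condition. Given $\gamma>0$, put $\lambda=1+\gamma^2$ and consider

$$L\big((x,e),v\big)=e+\tfrac12x^2+\tfrac12e^2-\tfrac12v^2-\gamma vx,\qquad U=\mathbb R\times[0,\infty),\quad V=\mathbb R.$$

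Then $f(x,e)=e+\frac12e^2+\frac12\lambda x^2$ and $\bar u=0$. The critical faces are $\mathbb R\times\{0\}$ and $\mathbb R$, so the critical face condition holds.

For $u=(x,\lambda\gamma^2x^2)$ with $x\ne0$ one has $u_2=(-\gamma^2x,0)$. For every $t$,

$$f\big(u+t(u_2-u)\big)\ge\lambda x^2\big[\gamma^2(1-t)+\tfrac12(1-t\lambda)^2\big]\ge c_0\lambda x^2\big(\gamma^2+\tfrac12\big),$$

the middle expression being smallest at $t=1-c_0$. Since $f(u)=\lambda x^2(\gamma^2+\frac12)+O(x^4)$, the factor achieved by the line search tends to $c_0$ as $x\to0$.

This example concerns one line search. Restarts may make the full algorithm faster, and no claim is made that $c_0$ is its exact asymptotic rate.
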